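# The threshold for reentrance in partially annealed coupled mean-field spin glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mean-field Ising spin glasses with finitely many blocks, centered Gaussian pair couplings, and a ferromagnetic pattern embedded in one block. The couplings are partially annealed at a fixed temperature ratio $n=T_S/T_J>0$. For a two-block model, Sakata and Hukushima concluded by the replica method that cooling can destroy the pattern only if $n<n_c=0.8396\ldots$. We prove that the threshold over all block models is exactly $1$. For $n\ge1$ no model is reentrant, while for every $0<n<1$ there are models with arbitrarily many reentrant transitions. The value $n_c$ is exceeded even in the original model, which is reentrant for $n_c\le n\le0.85$ when its second block is large enough, though never for $n\ge0.97$. The main tool is a proof that replica symmetry holds at every temperature when $2-\sqrt2\le n<1$, with no convexity assumption on the variances.

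## I. Introduction

In a partially annealed system the spins equilibrate quickly at a temperature $T_S$, while the interactions evolve slowly at a temperature $T_J$. The bare distribution of the interactions is then weighted by $Z^n$, where $Z$ is the partition function and $n=T_S/T_J$ [1, 2]. One can ask whether interactions that adapt in this way protect a pattern stored in part of the system.

Sakata and Hukushima [3] studied this question for a ferromagnetic block coupled to a Sherrington–Kirkpatrick (SK) block, a model whose quenched version is due to Takayama. They computed the slope of the ferromagnetic boundary at the multicritical point and concluded that reentrance occurs only for $n<n_c=0.8396\ldots$. They noted that the slope does not by itself exclude reentrance at lower temperatures. Deciding the matter requires the whole boundary, at non-integer $n$, for a model whose covariance is not convex.

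For a single block, Talagrand [4] determined all positive moments of $Z$ on the exponential scale. His formula is replica symmetric (RS) for $n\ge1$ and is a constrained Parisi formula for $n<1$; see [5, 6] for the latter regime. The quenched free energy of non-convex block models was obtained recently [7, 8]. Also in the quenched case, Pei [9] proved that the SK ferromagnetic boundary is vertical below the multicritical point and that $p$-spin models are reentrant. We know of no rigorous determination of the boundary of a coupled model at $0<n<1$.

Here we determine that boundary for every block model when $2-\sqrt2\le n<1$, and near criticality for a family of models at each smaller $n>0$. We show that reentrance is possible in the class of block models if and only if $n<1$. We also show that $n_c$ is not the threshold of the model in [3]. The new ingredient is an inequality for the Parisi equation that rules out replica symmetry breaking for all variance profiles at once.

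Section II defines the models and proves the RS formula. Section III derives the phase boundary and constructs the reentrant examples. Section IV describes what remains open.

## II. Model and cavity method

### A. Model

Divide $N$ Ising spins into blocks $I_1,\dots,I_d$ of sizes $N_a$, with $N_a/N\to\lambda_a>0$. The Hamiltonian is
$$H=-\sum_{i<j}J_{ij}S_iS_j-\frac{J_0N_1}{2}m_1^2,\qquad m_1=\frac1{N_1}\sum_{i\in I_1}S_i,\qquad J_0>0 .$$
The $J_{ij}$ are independent centered Gaussians, with variance $\Delta_{ab}/N$ for $i\in I_a$, $j\in I_b$. Here $\Delta$ is any symmetric matrix with nonnegative entries. Put
$$A_{ab}=\Delta_{ab}\lambda_b,\qquad \xi(q)=\tfrac12\sum_{a,b}\lambda_aA_{ab}q_aq_b .$$
The model of [3], with $J=1$ and $N_2/N_1=r^2$, is
$$A=\begin{pmatrix}0&r\\1/r&1\end{pmatrix}.\tag{1}$$

Write $T=T_S$ and $t=T^{-2}$. The Gibbs average is $\langle\cdot\rangle$, and $[\,\cdot\,]_n=\mathbb E(Z^n\,\cdot\,)/\mathbb EZ^n$. The system is *magnetized* if $\liminf_N[\langle m_1^2\rangle]_n>0$, and *unmagnetized* if $[\langle m_1^2\rangle]_n\to0$.

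A model has *$k$ reentrances* at a given $n$ if, for some $J_0$ and $T_1>\dots>T_{2k}$, it is magnetized at $T_1,T_3,\dots$ and unmagnetized at $T_2,T_4,\dots$. It is *reentrant* if this holds with $k=1$.

We replace the ferromagnetic term by a field $h$ on block 1, and add Gaussian fields of variances $y_a\ge0$. With independent standard Gaussians $g_i$, let
$$W(S)=\sqrt t\sum_{i<j}J_{ij}S_iS_j+\sum_a\sqrt{y_a}\sum_{i\in I_a}g_iS_i,$$
$$Z_h=2^{-N}\sum_Se^{W(S)-\frac12\mathbb EW(S)^2+hN_1m_1},\qquad p_N(t,y,h)=\frac1{nN}\log\mathbb EZ_h^n .$$
Write $p=\lim p_N$ when the limit exists. Let $R_a$ be the overlap of two replicas in block $a$, and put $\kappa=(n-1)/2$. Gaussian integration by parts gives, with uniform errors,
$$\partial_tp_N=\kappa[\langle\xi(R)\rangle]_n+o(1),\qquad \partial_{y_a}p_N=\kappa\lambda_a[\langle R_a\rangle]_n+o(1).\tag{2}$$
The $p_N$ are thus uniformly Lipschitz in $(t,y)$. They are also even and $1$-Lipschitz in $h$.

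The following reduction is known for the quenched SK model. There it is due to W.-K. Chen [10] and, in this form, to Dey and Kang (see [9]).

**Lemma 1.** *Let $n>0$, and suppose that $p(t,0,h)$ exists for all $h$. Put*
$$\chi(T)=\sup_{h>0}\frac{2\{p(t,0,h)-p(t,0,0)\}}{\lambda_1h^2},\qquad J_c(T)=\frac T{\chi(T)} .$$
*Then $\chi$ lies between $n$ and $1$. The system is magnetized for $J_0>J_c(T)$ and unmagnetized for $J_0<J_c(T)$.*

*Proof.* By gauge invariance we may give the fields $h$ independent random signs. Apply Jensen's inequality either to the signs or to the Gibbs average. This places $\mathbb EZ_h^n/\mathbb EZ_0^n$ between $(\cosh nh)^{N_1}$ and $(\cosh h)^{nN_1}$, which proves the first claim.

Put $K=J_0/T$. We have $Km_1^2/2=\max_h(hm_1-h^2/2K)$, and the maximizer takes only $N_1+1$ values. Hence $(nN)^{-1}\log\mathbb EZ^n$ converges, up to a term independent of $K$, to
$$\sup_h\{p(t,0,h)-\lambda_1h^2/2K\}.$$
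This equals $p(t,0,0)$ exactly when $K\chi\le1$. At finite $N$ the function is convex in $K$, with derivative $(N_1/2N)[\langle m_1^2\rangle]_n$. The remaining claims follow. ∎

For $Y\sim N(h,x)$, let $\mathbb E^*$ denote expectation tilted by $\cosh^nY$. Define
$$\psi(x,h)=\tfrac1n\log\mathbb E\cosh^nY-\tfrac x2,\qquad F(x,h)=\mathbb E^*\tanh^2Y,\qquad M(x,h)=\mathbb E^*\tanh Y .$$
With $h_1=h$ and $h_a=0$ for $a\ge2$, we have $p(0,y,h)=\sum_a\lambda_a\psi(y_a,h_a)$. Direct calculation gives
$$\psi_x=\kappa F,\qquad \psi_h=M,\qquad M_h=1-(1-n)F-nM^2 .\tag{3}$$
Write $F(x)=F(x,0)$. The laws of $|Y|$ have monotone likelihood ratios, so $F(x)$ is increasing and $F(x,h)\ge F(x)$. Moreover $F(x,h)\to1$ as $x\to\infty$, and
$$F(x)=x-(2-n)x^2+O(x^3)\quad\text{as }x\to0.\tag{4}$$

### B. An inequality for the Parisi equation

In the rest of Section II, $0<n<1$. Put
$$x_*=\begin{cases}\infty,&n\ge2-\sqrt2,\\ n^4/5,&n<2-\sqrt2,\end{cases}\qquad\qquad \delta=\frac{4n-n^2-2}2 .$$
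For $n\ge2-\sqrt2$ we have $0\le\delta\le n/2$.

Let $\zeta:[0,\infty)\to[n,1]$ have finitely many steps and equal $1$ for large $x$. Let $\Phi(x,z)$ solve
$$\Phi_x+\tfrac12(\Phi_{zz}+\zeta\Phi_z^2)=0,\qquad \Phi=\log\cosh z-x/2\ \text{ for large }x.$$
By the Cole–Hopf formula, $\Phi$ is even in $z$ and its $z$-derivatives are bounded. Put $m=\Phi_z$ and $c=\Phi_{zz}$. For a Brownian motion $B$, define
$$dY_x=\zeta(x)m(x,Y_x)\,dx+dB_x,\qquad Y_0=h,\qquad \Gamma(x)=\mathbb E\,m(x,Y_x)^2 .$$

**Lemma 2.**

1. *For every such $\zeta$ and every $h$, the ratio $\Gamma(x)/x$ is nonincreasing on $(0,x_*)$.*
2. *If $h=0$, then $\Gamma(x)\le1-e^{-x}$.*
3. *If $h=0$, $n\ge2-\sqrt2$ and $\zeta=n$ on $[0,X)$, then $\Gamma''\le-n\delta\,\Gamma'$ on $(0,X)$.*

For $\zeta=1$, a decay estimate like (3) of this lemma appears in Lopatto's work [11]. The comparison in Step 3 below is related to Panchenko's monotonicity in $\zeta$ [12].

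*Proof. Step 1: pointwise bounds.* Let $L=\partial_x+\frac12\partial_z^2+\zeta m\partial_z$. Then
$$Lm=0,\qquad L(m^2)=c^2,\qquad Lc=-\zeta c^2,\qquad Lc_z=-3\zeta cc_z .$$
We use the maximum principle. If $w$ and $b$ are bounded, $Lw+bw\le0$, and $w\ge0$ at a final time, then $w\ge0$ at earlier times. The same holds on $z\ge0$ when $w$ vanishes at $z=0$.

It gives $|m|\le1$, and $m\ge0$ for $z\ge0$. Applied to $1-m^2-c$ and to $c-n(1-m^2)$, it gives
$$n(1-m^2)\le c\le1-m^2.\tag{5}$$
Hence $\Gamma'=\mathbb Ec^2\le1-\Gamma$, which proves part 2.

For a constant $\theta$, the odd function $w_\theta=c_z+2\theta mc$ satisfies
$$Lw_\theta=(2\theta-3\zeta)c\,w_\theta-4\theta(\theta-\zeta)mc^2,$$
and it equals $2(\theta-1)mc$ for large $x$. Thus $w_1\ge0\ge w_n$ on $z\ge0$. We may therefore write
$$c_z=-2\theta mc,\qquad\theta=\theta(x,z)\in[n,1].\tag{6}$$

*Step 2: the case $h=0$, $\zeta=n$ on $[0,X)$.* For $0<x<X$, Itô's formula gives
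$$\Gamma''=\mathbb E\,c^2(4\theta^2m^2-2nc).\tag{7}$$
The density of $Y_x$ is proportional to $\exp(n\Phi(x,z)-z^2/2x)$. Integrating $(mc^2)_z$ by parts against it yields
$$\mathbb E\,c^2\{c-(4\theta-n)m^2\}=x^{-1}\mathbb E\,Y_xmc^2\ge0.\tag{8}$$
Suppose $n\ge2-\sqrt2$. Adding $2n-\delta$ times (8) to (7) gives
$$\Gamma''\le\mathbb E\,c^2\big\{\big(4\theta^2-(2n-\delta)(4\theta-n)\big)m^2-\delta c\big\}.$$
The coefficient of $m^2$ is convex in $\theta$. It equals $-n\delta$ at $\theta=1$, and $3n\delta-2n^2\le-n\delta$ at $\theta=n$. By (5),
$$\Gamma''\le-\delta\,\mathbb E\,c^2(nm^2+c)\le-n\delta\,\Gamma',$$
which proves part 3.

For smaller $n$, equations (5) and (7) and the bound $\Gamma\le x$ give
$$\Gamma''\le4\Gamma-2n^4(1-3\Gamma)\le10x-2n^4.$$
In both cases $\Gamma$ is concave on $[0,X]$ if $X<x_*$. Since $\Gamma(0)=0$, we get $\Gamma(X)\ge X\Gamma'(X)$.

*Step 3: comparison.* Take general $\zeta,h$ and $X<x_*$. Use tildes for the system in which $h=0$ and $\zeta$ is replaced by $n$ on $[0,X)$. On that interval,
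$$(\tilde L+nc)(m-\tilde m)=-(\zeta-n)mc ,$$
so $m\ge\tilde m\ge0$ for $z\ge0$.

By (6), the even function $G(z)=m(X,z)^2-Xc(X,z)^2$ is nondecreasing for $z\ge0$. Let $\tilde Lu=0$ with $u(X,\cdot)=G$. Since $(\tilde L+n\tilde c)u_z=0$, we have $u_z\ge0$ for $z\ge0$. Hence $Lu=(\zeta m-n\tilde m)u_z\ge0$ everywhere, and
$$\Gamma(X)-X\Gamma'(X)=\mathbb EG(Y_X)\ge u(0,h)\ge u(0,0)=\tilde\Gamma(X)-X\tilde\Gamma'(X)\ge0 .$$
This proves part 1. ∎

**Lemma 3.** *For $0<x<x_*$ and all $h$, we have $|xF_x(x,h)|\le F(x,h)$. Also $F(x)\le1-e^{-x}$ for all $x\ge0$.*

*Proof.* Take $\zeta=n$ before $x$ and $\zeta=1$ afterwards. Then $\Gamma(x)=F(x,h)$, so the last claim follows from Lemma 2. With $m=\tanh Y$ and $c=1-m^2$,
$$F_x=\mathbb E^*c^2-2(1-n)\mathbb E^*m^2c-\tfrac12n(1-n)\operatorname{Var}^*c\ \le\ \Gamma'(x)\ \le\ F/x.\tag{9}$$
The tilted density $\varrho$ satisfies $(\log\varrho)''\ge-1/x$, so $\varrho''\ge-\varrho/x$. Testing against $m^2$ gives $4\mathbb E^*m^2c\le2\mathbb E^*c^2+F/x$. Substituting this and $\operatorname{Var}^*c\le\mathbb E^*c^2$ in (9) gives $F_x\ge-(1-n)F/2x$. ∎

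### C. Replica-symmetric solution

Call $T$ *admissible* if every $x\in[0,\infty)^d$ satisfying
$$x_a\le t\Big(A_{a1}+\sum_{b\ge2}A_{ab}(1-e^{-x_b})\Big)\quad\text{for all }a\tag{10}$$
has $\max_ax_a<x_*$. **For $n\ge2-\sqrt2$, every temperature is admissible.** By compactness, the condition persists if $t$ is decreased, if $A$ is changed slightly, or if a small constant is added to the right side of (10).

**Theorem 1.** *Let $0<n<1$ and let $T$ be admissible. Take $y_a=\epsilon$ for all $a$, with $\epsilon>0$ small enough. For every $h$, the equations*
$$x_a=\epsilon+t(Aq)_a,\qquad q_a=F(x_a,h_a)\tag{11}$$
*have a unique solution, and*
$$p(t,y,h)=\sum_a\lambda_a\psi(x_a,h_a)-\kappa t\xi(q),\qquad\partial_hp=\lambda_1M(x_1,h).\tag{12}$$
*The limit $p(t,0,h)$ exists and is obtained by letting $\epsilon\downarrow0$.*

Steps 2 and 3 of the proof adapt the standard cavity description of overlap laws [13, 14, 15]. Step 4 is where Lemma 2 replaces convexity.

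*Proof. Step 1: the equations.* A solution exists by Brouwer's theorem. Every solution lies in $(0,x_*)^d$, by Lemma 3 and admissibility.

Suppose $x\ne x'$ are solutions. Let $\Lambda>1$ be the largest of the ratios $x_b/x_b'$ and $x_b'/x_b$, say $\Lambda=x_a/x'_a$. Lemma 3 gives $q_b\le\Lambda q_b'$ for all $b$. Then $x_a\le\epsilon+\Lambda(x_a'-\epsilon)<\Lambda x_a'$, a contradiction.

Lemma 3 also shows that the linearized map has norm less than one in the norm $\max_a|v_a|/x_a$. The solution is therefore $C^1$ in $(t,h)$. The differential of the proposed expression for $p$ is $\kappa\xi(q)\,dt+\lambda_1M\,dh$. That expression is correct at $t=0$, so by (2) it suffices to identify the overlap at each smaller value of $t$.

*Step 2: removal of the tilt.* Let $(v_\omega)$ be Poisson–Dirichlet weights with parameter $n$, and let $W^\omega$ be independent copies of $W$. Define
$$\mathcal G(S,\omega)\propto v_\omega\exp\{W^\omega(S)+hN_1m_1\}.$$
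For two replicas, put $Q_0=\mathbf 1\{\omega=\omega'\}$ and $Q_a=Q_0R_a$.

Add to the exponent an independent Gaussian process with covariance
$$N^{2/3}\sum_{l\ge1}4^{-l}u_l^2(w_l\cdot Q)^{k_l}.$$
Here $(w_l,k_l)$ lists the pairs of a rational probability vector on $\{0,\dots,d\}$ and a positive integer, with $k_l\le l$. The parameters $u_l$ are independent and uniform on $[1,2]$. This covariance vanishes for $\omega\ne\omega'$, so each copy of the original system is perturbed independently. The perturbation changes $p_N$ by $O(N^{-1/3})$ and leaves (2) valid.

By Poisson–Dirichlet invariance [13, Sec. 2.2], reweighting by i.i.d. partition functions preserves the law of the ordered weights and tilts the attached disorders independently by $Z_h^n$. Thus
$$\mathbb E\langle Q_0g(R)\rangle_{\mathcal G}=(1-n)[\langle g(R)\rangle]_n.\tag{13}$$
In particular, $Q_0=0$ has probability $n$. The same invariance bounds the variance of the logarithm of the total partition function by a constant depending only on $n$.

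Let $\mathcal G_a$ be the analogous measure with one spin of block $a$ deleted. We use three standard results [13, Secs. 2.4 and 3.2; 14].

- Under this variance bound, the perturbation enforces the multi-species Ghirlanda–Guerra identities for each $\mathcal G_a$, asymptotically and on average over $u$.
- Under these identities, $Q_0,\dots,Q_d$ are nonnegative, nondecreasing Lipschitz functions of their sum.
- The overlap array is then a limit in law of finite Ruelle cascades, obtained by rounding $Q$ to finitely many points of its support.

Take any sequence of $N$ and $u$ along which the identities hold asymptotically for all $a$ and all overlap laws converge. Let $\nu$ be the limiting law of $R$ under $[\langle\cdot\rangle]_n$.

*Step 3: the cavity equation.* Deleting one spin changes the covariance of the perturbation by $O(N^{-1/3})$. By Gaussian interpolation, its effect on bounded two-replica averages vanishes. The deleted spin feels an independent Gaussian field $Y$ with mean $h_a$ and covariance $Q_0X_a(R)+o(1)$, where
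$$X_a(R)=\epsilon+t(AR)_a .$$
Symmetry within block $a$ gives, for continuous $g$,
$$\mathbb E\langle Q_ag\rangle_{\mathcal G}=\mathbb E\frac{\langle\sinh Y^1\sinh Y^2\,Q_0g\rangle_{\mathcal G_a}}{\langle\cosh Y\rangle_{\mathcal G_a}^2}+o(1).$$
The same formula with $\cosh$ in place of $\sinh$ gives $\mathbb E\langle Q_0g\rangle_{\mathcal G}$. The denominators are at least one. Truncation and polynomial approximation therefore show that both expressions are continuous in the law of the overlap array.

Consider the $k$th approximating cascade. It gives mass $n$ to $Q=0$ and has some conditional law $\nu_k$ on $Q_0=1$. Reweighting a cascade by $\cosh Y$ preserves its overlap law. Given $Q_0=1$ and $R$, the reweighted mean of $\tanh Y^1\tanh Y^2$ is $\Gamma_k(X_a(R))$ [13, Chs. 2 and 4]. Here $\Gamma_k$ is the function of Lemma 2 for the field $h_a$ and
$$\zeta(x)=n+(1-n)\,\nu_k(X_a\le x).$$

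The formula with $\cosh$ shows that $\mathcal G_a$ and $\mathcal G$ have the same limiting law of $Q$. Hence $\nu$ has totally ordered support in $[0,1]^d$, each $\nu_k$ is supported in $\operatorname{supp}\nu$, and $\nu_k\to\nu$. The formula with $\sinh$ gives
$$\nu(R_ag)=\lim_k\nu_k\big(\Gamma_k(X_a)\,g\big).\tag{14}$$

*Step 4: $\nu$ is a point mass.* By (14) and part 2 of Lemma 2, $R_a\le1-e^{-X_a}$ on $\operatorname{supp}\nu$ for $a\ge2$. Admissibility then gives $X_a<x_*$ there for every $a$.

Take $g=\sum_bR_b$. Along the support, $g$ is increasing and $\Gamma_k(X_a)/X_a$ is nonincreasing. Apply Chebyshev's covariance inequality to the measure $X_a\,d\nu_k$ and use (14). This gives
$$\nu(R_ag)\,\nu(X_a)\le\nu(R_a)\,\nu(X_ag).$$
With $\bar q_a=\nu(R_a)$ and $v_a=\operatorname{Cov}_\nu(R_a,g)$, the inequality reads
$$v_a\big(\epsilon+t(A\bar q)_a\big)\le t\,\bar q_a(Av)_a .$$
Multiply by $\lambda_a$ and sum over $a$. The terms containing $A$ cancel, because $\lambda_aA_{ab}$ is symmetric. What remains is $\epsilon\sum_a\lambda_av_a\le0$.

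Each $v_a$ is nonnegative, since the support is ordered. Hence $\operatorname{Var}_\nu g=\sum_av_a=0$, and $\nu$ is a point mass. By (14) it solves (11), so it is $\delta_q$.

The sequence was arbitrary, so $[\langle\xi(R)\rangle]_n\to\xi(q)$ in probability over $u$. Averaging (2) over $u$ and integrating in $t$ proves (12). The uniform Lipschitz bound in $y$ gives the last claim. ∎

## III. Results

### A. Phase diagram

The zero-field equations are
$$x=tAq,\qquad q_a=F(x_a).\tag{15}$$
They define a bounded monotone map and so have a largest solution. This solution dominates every subsolution and is nondecreasing in $t$ and in the entries of $A$.

**Theorem 2.** *Consider any block model.*

(a) *If $0<n<1$ and $T$ is admissible, and in particular for every $T$ if $2-\sqrt2\le n<1$, then*
$$J_c(T)=\frac{T}{1-(1-n)q_1},\tag{16}$$
*where $q$ is the largest solution of* (15).

(b) *If $n\ge1$, then $p$ exists and $J_c(T)$ is strictly increasing in $T$.*

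For the matrix (1), formula (16) is the boundary predicted in [3].

*Proof of (a).* Let $\bar x$ be the largest solution of (15), and let $x$ solve (11). We claim that $x\ge\bar x$. Otherwise $\Lambda=\max_a\bar x_a/x_a>1$. Monotonicity and Lemma 3 give $F(\bar x_b)\le\Lambda F(x_b)\le\Lambda F(x_b,h_b)$. Hence $\bar x_a\le\Lambda(x_a-\epsilon)$ for all $a$, a contradiction.

As $(\epsilon,h)\to0$, every limit point of $x$ solves (15), so $x\to\bar x$. Put $\chi_0=1-(1-n)F(\bar x_1)$. By (3), $M(x_1,h)\le\chi_0h$ for all $h>0$, and $M(x_1,h)/h\to\chi_0$ as $(\epsilon,h)\to0$. Integrating (12) in $h$ and letting $\epsilon\downarrow0$ gives $\chi=\chi_0$.

*Proof of (b).* For $n=1$, we have $p=\lambda_1\log\cosh h$ and $J_c=T$. Let $n>1$. We first identify $p$ by a convexity argument of the kind used for inference problems in [16].

Move $(t,y)$ along a line, and let $C_{12}=C(S^1,S^2)$ be the derivative of the covariance of $W$. Two Gaussian differentiations give
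$$(\log\mathbb EZ_h^n)''=n\kappa\Big\{[V_2+2(n-1)V_1]_n+n\kappa\operatorname{Var}_n\langle C_{12}\rangle\Big\},$$
where $\operatorname{Var}_n$ refers to $[\,\cdot\,]_n$ and
$$V_1=\langle C_{12}C_{13}\rangle-\langle C_{12}\rangle^2,\qquad V_2=\langle C_{12}^2\rangle-2\langle C_{12}C_{13}\rangle+\langle C_{12}\rangle^2 .$$
Both are nonnegative, being squared norms in the Hoeffding decomposition of $C_{12}$. The total variance of $C_{12}$ is $[V_2+2V_1]_n+\operatorname{Var}_n\langle C_{12}\rangle$.

It follows that $p_N$ is convex in $(t,y)$, and that the total variance of $R_a$ is $O(N^{-1})\,\partial_{y_a}^2p_N$. By (2), this variance tends to zero locally in $L^1$. Fix $h$ and take a subsequential limit $p$. At almost every $(t,y)$ there is then a $q\in[0,1]^d$ with
$$\partial_tp=\kappa\xi(q),\qquad\partial_{y_a}p=\kappa\lambda_aq_a.\tag{17}$$

Let $U(q,h)=\inf_{x\ge0}\{\psi(x,h)-\kappa qx\}$. It is finite for $q\in[0,1]$, since $\psi\ge\kappa x-\log2$. It is concave and upper semicontinuous in $q$, hence continuous. We claim that
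$$p=\max_{q\in[0,1]^d}\Big\{\kappa t\xi(q)+\sum_a\lambda_a\big(U(q_a,h_a)+\kappa q_ay_a\big)\Big\}.\tag{18}$$

For the upper bound, take the tangent plane at a point satisfying (17), evaluate it at $(0,x)$, and minimize over $x$. Continuity extends the bound to all $(t,y)$.

For the lower bound, let such points tend to $(0,x)$, where all $x_a>0$. Their tangent planes have a subsequential limit that supports $p$ at $(0,x)$. Since $p(0,\cdot,h)$ is differentiable, this plane has $q_a=F(x_a,h_a)$. This gives the lower bound for all $q$ with $\tanh^2h_a<q_a<1$, and by continuity for the endpoints. Smaller $q_a$ add nothing: there $U$ is constant, by convexity of $\psi$ in $x$, and $\xi$ is nondecreasing. This proves (18), and so the full sequence converges.

Now set $y=0$ and take $t<t'$. For scalars $s<s'$,
$$U(s',h)+U(s,0)\ge U(s,h)+U(s',0).\tag{19}$$
To see this, consider $\psi(x,h)-\kappa s'x+\psi(x',0)-\kappa sx'$. If $x\le x'$, exchanging $s$ and $s'$ does not increase it. If $x>x'$, exchanging the two fields does not increase it, because $F(\cdot,h)\ge F(\cdot)$.

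Let $q$ maximize (18) at $(t,h)$, and let $q'$ maximize it at $(t',0)$. Use the coordinatewise maximum $q\vee q'$ as a trial point at $(t',h)$, and the minimum $q\wedge q'$ at $(t,0)$. Since $\xi$ has nonnegative coefficients,
$$t'\xi(q\vee q')+t\xi(q\wedge q')\ge t\xi(q)+t'\xi(q').$$
Together with (19), this shows that $p(t,0,h)-p(t,0,0)$ is nondecreasing in $t$. Hence $\chi$ is nonincreasing in $T$, and $J_c=T/\chi$ is strictly increasing. ∎

### B. Reentrant transitions

**Theorem 3.** *For $n\ge1$, no block model is reentrant. For every $0<n<1$ and every $k\ge1$, some model with $2k+1$ blocks has $k$ reentrances, and some model with two blocks is reentrant. In these examples the first block is a pure ferromagnet: $\Delta_{11}=0$.*

*Proof.* The first claim follows from Lemma 1 and Theorem 2(b).

For the examples we use blocks of very different sizes, so that influence runs in one direction. Arrange the blocks in a tree rooted at block 1. Let $A^0$ be a nonnegative matrix whose off-diagonal entry $A^0_{ab}$ vanishes unless $b$ is a child of $a$. Obtain $A$ from $A^0$ by setting $A_{ba}=\eta A^0_{ab}$ for each child $b$ of $a$, and take $\lambda_a\propto\eta^{-\mathrm{depth}(a)}$.

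Then $\lambda_aA_{ab}$ is symmetric, so $A$ defines a block model. As $\eta\downarrow0$, its largest solution of (15) decreases to that of $A^0$. A temperature admissible for $A^0$ remains admissible for small $\eta$. It therefore suffices to prove strict inequalities for (16), at finitely many admissible temperatures, using $A^0$.

For $1\le j\le k$, attach a block $\ell_j$ to block 1 and a block $s_j$ to $\ell_j$. With $\varepsilon>0$ small, set $u_j=25^j$ and $t_j=1+\varepsilon u_j$. The nonzero entries of $A^0$ are
$$A^0_{s_js_j}=A^0_{\ell_j\ell_j}=A^0_{\ell_js_j}=\frac1{t_j},\qquad A^0_{1\ell_j}=\frac{3(2-n)}{2(1-n)}\sqrt{\varepsilon u_j}.$$

Take $t=1+\varepsilon u$ with $u$ fixed. As $\varepsilon\to0$, every vector satisfying (10) tends to zero. Indeed, $x\le1-e^{-x}$ forces $x=0$, which applies first to $s_j$ and then to $\ell_j$; the first row of $A^0$ tends to zero. So the temperature is admissible for small $\varepsilon$.

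On branch $j$, equations (15) become
$$x_{s_j}=(t/t_j)F(x_{s_j}),\qquad x_{\ell_j}=(t/t_j)F(x_{\ell_j})+x_{s_j}.$$
Both variables vanish if $u\le u_j$. For $u>u_j$, equation (4) shows that the largest solution satisfies
$$x_{s_j}\sim\frac{\varepsilon(u-u_j)}{2-n},\qquad x_{\ell_j}\sim\frac{\sqrt{\varepsilon(u-u_j)}}{2-n}.$$
Substitution in (16) gives
$$J_c=1-\frac\varepsilon2D(u)+o(\varepsilon),\qquad D(u)=u-3\sum_{j=1}^k\sqrt{u_j(u-u_j)_+}.$$
Now
$$D(u_j)\ge u_j\Big(1-3\sum_{i\ge1}5^{-i}\Big)=\frac{u_j}4>0,\qquad D(2u_j)\le-u_j<0 .$$
At $J_0=1$ the system is thus alternately magnetized and unmagnetized along $u_1<2u_1<u_2<\dots<2u_k$. The temperature decreases along this sequence, so there are $k$ reentrances.

For two blocks, take $A^0_{11}=0$, $A^0_{22}=1$ and $A^0_{12}=(2-n)/(1-n)$. The temperatures given by $t=1$ and $t=1+\varepsilon$ are admissible by the same argument. At the first, $J_c=1$. At the second, (4) gives $J_c=1+\varepsilon/2+o(\varepsilon)$. Any $J_0$ strictly between these values gives reentrance. ∎

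Where all temperatures are admissible, the same construction describes the possible shapes of the boundary.

**Theorem 4.** *Let $2-\sqrt2\le n<1$. The boundary of every block model has the form*
$$J_c(T)=\frac T{1-(1-n)F(w(T)/T^2)}$$
*with $w$ nonnegative and nonincreasing. Conversely, for every continuous $w$ of this kind on a compact interval of positive temperatures, the displayed curve is a uniform limit of boundaries of block models.*

*Proof.* For the first claim, take $w=(Aq)_1$.

For the second, use the tree above, with nonzero entries $A^0_{s_js_j}=T_j^2$, $A^0_{\ell_js_j}=B$ and $A^0_{1\ell_j}=b_j$. Then $q_{s_j}>0$ exactly when $T<T_j$. Letting $\eta\to0$ and then $B\to\infty$ gives, pointwise,
$$(Aq)_1\to\sum_jb_j\mathbf 1\{T<T_j\}.$$
Such sums approximate $w$ uniformly. All the functions $(Aq)_1$ are monotone and $w$ is continuous, so approximation on a fine finite grid gives uniform approximation. ∎

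### C. The model of Sakata and Hukushima

We return to the matrix (1), whose largest eigenvalue is $\alpha=(1+\sqrt5)/2$. Define
$$\tau(f)=\frac{1+\sqrt{1+4f}}2,\qquad j_n(x)=\frac{\sqrt{\tau(F(x)/x)}}{1-(1-n)F(x)},\qquad j_n(0)=\sqrt\alpha .$$

**Theorem 5.** *For the model* (1), *the following hold.*

(a) *Let $2-\sqrt2\le n<1$. If $j_n$ is nonincreasing, the model is not reentrant for any $r$. Otherwise it is reentrant for all large $r$.*

(b) *For $2-\sqrt2\le n\le0.85$, it is reentrant for all large $r$.*

(c) *For $n\ge0.97$, it is not reentrant for any $r$.*

*Proof of (a).* For $T\ge\sqrt\alpha$, the only solution of (15) is zero, because $F(x)<x$ for $x>0$. Thus $J_c=T$.

For $T<\sqrt\alpha$, a small multiple of the Perron vector is a subsolution, so $x_1,x_2>0$. Put $f_a=F(x_a)/x_a\in(0,1)$. The function $F(x)/x$ is strictly decreasing, since it is nonincreasing, analytic and nonconstant. Eliminating $x_1/x_2$ from (15) gives $T^4=f_2T^2+f_1f_2$. Hence
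$$J_c^2=j_n(x_1)^2\rho,\qquad\rho=\frac{f_2\,\tau(f_1/f_2)}{\tau(f_1)}.$$
The logarithmic derivative
$$E(f)=\frac{f\tau'(f)}{\tau(f)}=\frac12\Big(1-\frac1{\sqrt{1+4f}}\Big)$$
is strictly increasing, concave and less than one. So $\rho<1$, and $\rho$ is strictly increasing in each of $f_1,f_2$. On cooling, $x_1$ and $x_2$ increase and $\rho$ strictly decreases. If $j_n$ is nonincreasing, $J_c$ therefore strictly decreases on cooling, which excludes reentrance.

Conversely, fix $x>0$ and put $T^2=\tau(F(x)/x)\in(1,\alpha)$. Since $x_2\le t/r+tx_2$ and $t<1$, we have $x_2\to0$ as $r\to\infty$. Then $f_2\to1$ and $f_1\to F(x)/x$, so $J_c(T)\to j_n(x)$. For $x=0$ we have $J_c(\sqrt\alpha)=j_n(0)$. Larger $x$ corresponds to lower $T$. Any pair $x<x'$ with $j_n(x)<j_n(x')$ thus gives reentrance for large $r$.

*Proof of (b).* By (4),
$$j_n'(0)=\sqrt\alpha\,\big\{1-n-\tfrac12E(1)(2-n)\big\}.$$
This is positive exactly for $n<n_c=0.8396\ldots$, which recovers the value in [3]. It remains to treat $0.839\le n\le0.85$, where we show that $j_n(1/2)>j_n(0)$.

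First let $n=0.85$. The bound $F(1/2)>0.336$ is equivalent to $\int_{\mathbb R}\varphi>0$, where
$$\varphi(z)=(\tanh^2z-0.336)\cosh^{0.85}z\;e^{-z^2}.$$
We use the trapezoidal error bound [17, Thm. 5.1]. Suppose a function is analytic in $|\operatorname{Im}z|<b$, tends to zero uniformly at infinity there, and has horizontal $L^1$ norms at most $C$. Then the rule with step $s$ has error at most $2C/(e^{2\pi b/s}-1)$.

For $b=\pi/4$ we have $|\tanh z|\le1$ and $|\cosh z|\le\cosh\operatorname{Re}z$ in the strip. So we may take $C=1.336\sqrt\pi\,e^{\pi^2/16+1/4}<6$. For $s=1/2$ the error is below $0.0007$.

The trapezoidal sum is $\frac12\varphi(0)+\sum_{i\ge1}\varphi(i/2)$. Its first term is $-0.168$, and the next six are bounded as follows.

| $z$ | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| $\varphi(z)\ge$ | −0.1057 | 0.1297 | 0.1053 | 0.0335 | 0.0057 | 0.0005 |

The remaining terms are positive. The sum is therefore at least $0.0010$, and $F(1/2)>0.336$.

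To vary $n$, note that at $x=1/2$ the tilted density satisfies $-(\log\varrho)''\ge1$. The Brascamp–Lieb inequality gives $\operatorname{Var}^*(\log\cosh Y)\le1$. Hence
$$\partial_nF=\operatorname{Cov}^*(\log\cosh Y,\tanh^2Y)\le\tfrac12,$$
and $F(1/2)\ge f_n:=0.336-(0.85-n)/2$ on our interval. It now suffices to check that
$$\tau(2f_n)>\alpha\{1-(1-n)f_n\}^2.$$
The left side is concave in $n$ and the right side is convex, so only the endpoints matter. At $n=0.85$ the two sides are $1.4602\ldots$ and $1.4590\ldots$. At $n=0.839$ they are $1.4544\ldots$ and $1.4504\ldots$.

*Proof of (c).* By Theorem 3 we may assume $0.97\le n<1$. Put $e=xF'(x)/F(x)$. Part 3 of Lemma 2 and (9) give
$$F(x)\ge F'(x)\int_0^x\exp(n\delta s)\,ds\ge xF'(x)(1+n\delta x/2).$$
Thus $1-e\ge n\delta xe/2$. Using $E(f)\ge fE(1)$ for $0\le f\le1$, we obtain
$$\frac{d\log j_n}{d\log x}=-\frac12E(F/x)(1-e)+\frac{(1-n)Fe}{1-(1-n)F}\le Fe\Big\{\frac{1-n}n-\frac{n\delta E(1)}4\Big\}.$$
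Here $(1-n)/n<0.031$, $n\delta>0.455$ and $E(1)>0.276$. The bracket is negative, and (a) applies. ∎

## IV. Summary and discussion

In Gaussian block models with a pattern embedded in one block, partial annealing rules out reentrance for every choice of environment exactly when $T_S\ge T_J$. For every smaller positive ratio, a suitable environment erases the pattern any prescribed number of times on cooling. Formula (16) shows the mechanism. When $n<1$, freezing by the environment lowers the susceptibility of the pattern, and the environment can be made to freeze abruptly.

In the model of [3], the number $0.8396\ldots$ marks only a change of direction at the multicritical point. For $n_c<n\le0.85$, the large-$r$ boundary leaves that point in the non-reentrant direction and then bends back.

Two constants remain undetermined. First, the supremum of the $n$ for which the model (1) can be reentrant is characterized by Theorem 5(a), but we have only proved that it lies in $[0.85,0.97]$. A rough evaluation of $j_n$, which is not a proof, suggests a value near $0.86$. Second, we do not claim that $2-\sqrt2$ is the smallest ratio above which replica symmetry holds at all temperatures. Replica calculations predict symmetry breaking at small $n$ [2, 3, 5], and it would be interesting to know whether a single SK block is the worst case.
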